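# Scaling orbit-finite integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Hofman and Lasota showed that orbit-finite linear programming is decidable over the reals and undecidable over the integers. We ask what remains of this contrast when the right-hand side is multiplied by a large integer $N$. Solvability becomes decidable: beyond a computable threshold, integer solutions exist exactly when $N$ is a multiple of a computable index. In consequence, among the subrings of $\mathbb R$ with a decidable set of invertible integers, $\mathbb Z$ is the only one over which solvability is undecidable. The difference between the real and the integer optimum, which is bounded for every finite program, is always $O(N^{1-\varepsilon})$. It can grow like $N^\theta$ for every rational $0<\theta<1$, like $\log^* N$, and like every slower level of the inverse Ackermann hierarchy. It is undecidable whether its exponent is at most a given rational.

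## 1 Introduction

An orbit-finite linear program has infinitely many unknowns and inequalities, indexed by tuples of *atoms* from an infinite set $\mathbb A$, but only finitely many up to renaming of atoms. Ghosh, Hofman and Lasota [10] proved that the real optimum of such a program is computable, whereas existence of an integer solution is undecidable.

In the finite case, scaling connects the two problems. As $N$ grows, the integer points of $\mathbf A\mathbf x\ge N\mathbf t$ follow the real ones closely, and the two optima differ by at most a constant [4]. This suggests a question which, to our knowledge, has not been asked.

> *Does the undecidability of orbit-finite integer programming survive multiplication of the right-hand side by a large $N$? How close does the integer optimum then come to the real one?*

**Example 1.** Take unknowns $z_\alpha$ and $r_{\alpha\beta}$ for distinct atoms $\alpha,\beta$, finitely many of which may be non-zero. We minimise $\sum_\alpha z_\alpha$ subject to
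$$0\le r_{\alpha\beta}\le z_\alpha,\qquad r_{\alpha\beta}\le z_\beta,\qquad \sum_{\alpha\ne\beta} r_{\alpha\beta}\ge N .$$
A real solution spread evenly over $n$ atoms costs $N/(n-1)$, so the real infimum is $0$. In an integer solution of cost $y$, at most $y$ atoms have $z_\alpha>0$. Hence $\sum r_{\alpha\beta}\le y(y-1)$, with equality for a clique. The integer optimum is therefore about $\sqrt N$, and the classical constant bound fails. ◁

**Example 2.** For a finite system, divisibility obstructions come from the inequalities that every solution satisfies with equality. The system
$$3u+x_\alpha\ge N,\qquad -3u+x_\alpha\ge -N\qquad(\alpha\in\mathbb A)$$
has no such inequality, since any given $x_\alpha$ may be large. However, $x_\alpha=0$ for some $\alpha$, so $3u=N$. Integer solutions exist only if $3$ divides $N$. ◁

### Contribution

Our first result is that undecidability affects only finitely many values of $N$, lying below a computable threshold. Above it, integer solvability is divisibility by a computable *index*. For fixed atom dimension one can test in polynomial time whether the index is $1$. This includes dimension 3, where solvability for $N=1$ is undecidable.

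The index also determines solvability over the dyadic rationals, and over every other dense subgroup of $\mathbb R$ containing $1$. The averaging method of [10] cannot detect it, since averaging over $n$ atoms divides by $n!$. We compute instead the affine hull of the solution set, including hidden equations like the one in Example 2.

Our second result describes the gap between the real and the integer optimum. It is always $O(N^{1-\varepsilon})$, so the integer optimum is computable up to a polynomially smaller error. The gap itself varies widely. Every rational exponent in $(0,1)$ occurs, and comparing the exponent with a given rational is undecidable. Already in atom dimension 3, the gap can be unbounded and yet grow more slowly than the inverse of any prescribed primitive recursive function.

### Related research

Orbit-finite systems of *equations* are decidable over every effective commutative ring [9]. For *inequalities*, [10] treats $\mathbb R$, $\mathbb Q$ and $\mathbb Z$. We use both papers as subroutines, and cover all domains in between.

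Several ingredients have finite predecessors. Abdi, Cornuéjols, Guenin and Tunçel [1] reduce solvability of a finite system over a dense subgroup to its affine hull. Repairing a signed integer solution by a large multiple of an interior point is familiar from design theory [15]. Periodicity of the gap for finite programs goes back to Gomory [12], and linear programming over rational functions to Jeroslow [13].

Our lower bound for slow gaps counts load between successive thresholds, in the manner of lower bounds for bounded-depth superconcentrators [6]. Our undecidability proof reduces from a theorem of Yashfe [16]. It uses the known connection between entropy and the size of relations under degree constraints [2, 11].

### Outline

Section 2 recalls the setting and Section 3 states the results. Section 4 describes the affine hull, which Section 5 applies to solvability. Sections 6–8 concern the gap, and Section 9 lists open questions. Two routine reductions are in the Appendix.

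## 2 Preliminaries

### Orbit-finite systems

We use the setting of [10]. An object is *finitely supported* if, for some finite $S\subseteq\mathbb A$, it is invariant under all permutations of $\mathbb A$ fixing $S$ pointwise. It is *equivariant* if one can take $S=\emptyset$. A finitely supported set is *orbit-finite* if it has finitely many orbits under these permutations. We write $T^{(k)}$ for the non-repeating $k$-tuples over $T$, and $T^{(I)}$ when the positions form a finite set $I$. We put $[k]=\{1,\dots,k\}$.

A *system* $(\mathbf A,\mathbf t)$ consists of finitely supported maps $\mathbf A:B\times C\to\mathbb Z$ and $\mathbf t:B\to\mathbb Z$, where $B$ and $C$ are orbit-finite. A *program* also has a finitely supported objective $\mathbf s:C\to\mathbb Z$. The *atom dimension* is the largest number of atoms in an element of $B$ or $C$. Inputs are represented as in [10]. The *$N$-th dilate* is obtained by replacing $\mathbf t$ with $N\mathbf t$.

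A *solution* is a vector $\mathbf x:C\to\mathbb R$ with finitely many non-zero entries such that $\mathbf A\mathbf x\ge\mathbf t$. These are the finitary solutions of [10]; the other variant is treated in Appendix A.2. An *$\mathbb L$-solution* has all its entries in $\mathbb L\subseteq\mathbb R$. We write $\mathrm{lp}$ for the supremum of $\mathbf s\cdot\mathbf x$ over all solutions. Minimisation is handled by negating $\mathbf s$.

### Known results

**Theorem 3 ([10, Sections 4, 8 and 9]).** *The value $\mathrm{lp}\in\mathbb Q\cup\{\pm\infty\}$ is computable, in polynomial time for fixed atom dimension. Existence of an integer solution is undecidable.*

**Theorem 4 ([9, Theorem 6.1 and Section 1]).** *Existence of a finitary integer solution of an orbit-finite system of equations is decidable, in polynomial time for fixed atom dimension.*

A program is *normal* if it is equivariant and $B$ and $C$ are disjoint unions of sets $\mathbb A^{(k)}$.

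**Lemma 5.** *Every program can be transformed into a normal one of no larger atom dimension, in polynomial time for fixed atom dimension. For every $N$ and every additive subgroup $\mathbb L\subseteq\mathbb R$, the two objectives take the same values on the $\mathbb L$-solutions of the respective $N$-th dilates.*

(The proof is in Appendix A.1.)

In a normal program, a vector is *over* a finite set $T\subseteq\mathbb A$ if the indices of its non-zero entries use only atoms from $T$.

**Lemma 6 ([10, Sections 6 and 7]).** *Consider a normal program of atom dimension $d$, with $C=\mathbb A^{(\ell_1)}\uplus\dots\uplus\mathbb A^{(\ell_r)}$. One can compute a finite system $Q(n)$ of linear inequalities in $\xi_1,\dots,\xi_r$, with coefficients in $\mathbb Z[n]$, such that for $|T|=n\ge2d$:*

1. *the vector $\sum_j\xi_j\mathbf 1_{T^{(\ell_j)}}$ is a solution if and only if $\xi$ solves $Q(n)$;*
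2. *every solution over $T$ has the same objective value as some solution of this form.*

## 3 Results

### Solvability

Let $\mathcal D$ be the set of integers $N\ge1$ for which the $N$-th dilate has an integer solution. It is closed under addition, and it is empty if there is no real solution.

**Theorem 7.** *Given a system with a real solution, one can compute positive integers $g$ and $N_0$ such that every element of $\mathcal D$ is a multiple of $g$, and every multiple of $g$ that is at least $N_0$ belongs to $\mathcal D$. For fixed atom dimension, one can decide in polynomial time whether $g$ divides a given number.*

We call $g$ the *index* of the system.

**Theorem 8.** *Let $\mathbb L$ be an additive subgroup of $\mathbb R$ containing $1$.*

1. *If $\mathbb L$ is dense, a program has an $\mathbb L$-solution if and only if it has a real solution and $1/g\in\mathbb L$. In that case the supremum over $\mathbb L$-solutions is $\mathrm{lp}$.*
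2. *Existence of an $\mathbb L$-solution is decidable if and only if $\mathbb L$ is dense and the set $\{m\in\mathbb N_{>0}: 1/m\in\mathbb L\}$ is decidable.*

(Both proofs are in Section 5.)

Every subring of $\mathbb R$ other than $\mathbb Z$ is dense, as it contains a number in $(0,1)$ together with its powers. Thus solvability is decidable over $\mathbb Z[1/2]$ and $\mathbb Z[\sqrt2]$, for instance.

### Optimisation

Suppose that $\mathrm{lp}$ is finite. For $N\in\mathcal D$ put
$$\mathrm{gap}(N)=N\cdot\mathrm{lp}-\max\{\mathbf s\cdot\mathbf x : \mathbf x\text{ is an integer solution of the $N$-th dilate}\}.$$
The gap is nonnegative, and adding solutions gives
$$\mathrm{gap}(N+N')\le\mathrm{gap}(N)+\mathrm{gap}(N').\tag{1}$$
Asymptotic statements refer to a fixed program and to $N\to\infty$ in $\mathcal D$.

**Theorem 9.** *Let $\mathrm{lp}$ be finite.*

1. *One can compute a rational $\varepsilon>0$ such that $\mathrm{gap}(N)=O(N^{1-\varepsilon})$.*
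2. *If $\mathrm{lp}$ is attained, the gap is eventually periodic.*
3. *In atom dimension at most 1, the gap is bounded.*

(The proof is in Section 6.)

Put $F_1(n)=2^n$ and $F_{j+1}(n)=F_j^{\circ n}(1)$, where $\circ n$ denotes $n$-fold iteration. Let $\lambda_j(N)=\min\{n:F_j(n)\ge N\}$, so that $\lambda_2=\log^*$.

**Theorem 10.** *Each of the following is, up to constant factors, the gap of some program:*

1. *$N^{p/q}$, for all integers $0<p<q$;*
2. *$\log N/\log\log N$, and $\lambda_j(N)$ for every $j\ge2$, all in atom dimension 3.*

(The proof is in Section 7.)

The *gap exponent* is $\eta=\limsup_N\log(1+\mathrm{gap}(N))/\log N$. By Theorem 9 it is smaller than $1$.

**Theorem 11.** *It is undecidable, given a program with $\mathrm{lp}=0$ and a rational $\theta$, whether $\eta\le\theta$.*

(The proof is in Section 8.)

**Remark 12.** Scaling does not make the *exact* integer optimum computable, even when the gap is constant. Given a system $(\mathbf A,\mathbf t)$ with a real solution, minimise a new unknown $y$ subject to
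$$\mathbf A\mathbf x\ge y\mathbf t,\qquad 0\le u_\alpha\le y\quad(\alpha\in\mathbb A),\qquad \sum_\alpha u_\alpha\ge1 .$$
The real infimum is $0$. In every dilate, the integer optimum is the least element of the set $\mathcal D$ of $(\mathbf A,\mathbf t)$. It equals $1$ exactly when $(\mathbf A,\mathbf t)$ has an integer solution. ◁

### Proviso

In Sections 4–6 we assume, by Lemma 5 and Theorem 3, that the program is normal and has a real solution.

## 4 Limit rows and the affine hull

Let $P_T$ be the set of solutions over $T$. To describe it, we add to the system the rows obtained by making some atoms of a row index fresh.

Let $O=\mathbb A^{(p)}$ be an orbit of rows, with target $t_O$, and let $I\subseteq[p]$. For $a\in\mathbb A^{(I)}$ and $c\in C$ put
$$\mathbf A_{O,I}(a,c)=\mathbf A(b,c),$$
where $b\in O$ is any tuple that extends $a$ by atoms not occurring in $c$. All such pairs $(b,c)$ lie in one orbit, so the choice of $b$ does not matter. The inequalities
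$$\mathbf A_{O,I}(a,\_)\cdot\mathbf x\ge t_O\qquad(a\in\mathbb A^{(I)})$$
are the *limit rows* of the pair $(O,I)$. For $I=[p]$ they are the original rows.

**Lemma 13.** *Every solution satisfies all limit rows. A vector over $T$ is a solution if and only if it satisfies the finitely many limit rows with $a\in T^{(I)}$.*

*Proof.* Let $\mathbf x$ be over $T$. If $b\in O$ and $b(i)\notin T$ for all $i\notin I$, then by definition
$$\mathbf A(b,\_)\cdot\mathbf x=\mathbf A_{O,I}(b|_I,\_)\cdot\mathbf x .$$
Every $a\in\mathbb A^{(I)}$ extends to such a $b$, which proves the first statement. Conversely, every $b\in O$ has this form for $I=\{i:b(i)\in T\}$, and then $b|_I\in T^{(I)}$. ∎

Thus $P_T$ is a rational polyhedron of finite dimension. In particular there is a rational solution, so $\mathcal D\neq\emptyset$.

Call $(O,I)$ *tight* if every solution satisfies all its limit rows with equality. Let $\mathcal E$ be the orbit-finite system of *equations* formed by the limit rows of the tight pairs. In Example 2 the tight pairs are those with $I=\emptyset$.

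**Lemma 14.** *The system $\mathcal E$ is computable, in polynomial time for fixed atom dimension. If $|T|$ is large enough, then $P_T$ is nonempty and its affine hull is the set of vectors over $T$ that satisfy $\mathcal E$.*

*Proof.* By equivariance, $(O,I)$ is tight exactly when, for one arbitrary $a$, the supremum of $\mathbf A_{O,I}(a,\_)\cdot\mathbf x$ over all solutions is $t_O$. Theorem 3 decides this, and each orbit $O=\mathbb A^{(p)}$ gives $2^p$ pairs.

For each pair that is not tight, choose a solution and a limit row that it satisfies strictly. Let $T$ be large enough to contain a renamed copy of some solution, and of each chosen solution together with its row. Permutations of $T$ act transitively on $T^{(I)}$. Hence every limit row over $T$ of a non-tight pair is strict at some point of $P_T$.

The affine hull of a nonempty polyhedron is defined by those of its inequalities that hold with equality throughout. By Lemma 13 and the previous paragraph, all such inequalities of $P_T$ belong to $\mathcal E$. So every vector over $T$ satisfying $\mathcal E$ lies in the affine hull. The converse holds because $P_T$ satisfies $\mathcal E$. ∎

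## 5 Decidability of scaled solvability

Define $g=\gcd\mathcal D$. Although membership in $\mathcal D$ cannot be decided from the system, its greatest common divisor can be read off $\mathcal E$.

**Lemma 15.** *The $N$-th dilate of $\mathcal E$ has a finitary integer solution if and only if $g$ divides $N$.*

*Proof.* The integers $N$ for which it has such a solution form a group. This group contains $\mathcal D$, and therefore $g\mathbb Z$.

Conversely, let $\mathbf z$ be such a solution, where we may assume $N>0$. By Lemma 14, $\mathbf z/N$ lies in the affine hull of some nonempty $P_T$. Choose a rational point $\mathbf w$ in the relative interior of $P_T$, and an integer $M\ge1$ such that $M\mathbf w$ is integral. Then $M\in\mathcal D$. The points
$$\frac{\mathbf z+kM\mathbf w}{N+kM}\qquad(k\in\mathbb N)$$
lie in the affine hull and converge to $\mathbf w$, so they eventually belong to $P_T$. Thus $N+kM\in\mathcal D$ for some $k$, and $g$ divides $N$. ∎

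*Proof of Theorem 7.* By Lemmas 14 and 15 and Theorem 4, we can test whether $g$ divides $N$, within the stated time. Testing $N=1,2,\dots$ finds $g$.

Next, enumerate integer solutions of dilates until the numbers $N_1,\dots,N_m\in\mathcal D$ found so far have greatest common divisor $g$. Every multiple of $g$ is congruent modulo $N_1$ to a sum of fewer than $N_1$ of these numbers, with repetitions allowed. Put $N_0=(\max_i N_i)^2$. Every multiple of $g$ from $N_0$ on is then a nonnegative integer combination of the $N_i$, and lies in $\mathcal D$. ∎

*Proof of Theorem 8.* (1) Suppose $1/g\in\mathbb L$. By Lemma 15, $\mathcal E$ has a solution $\mathbf z/g$ with $\mathbf z$ integral. Let $T$ be sufficiently large and contain the atoms of $\mathbf z$. The affine hull of $P_T$ is $\mathbf z/g+V$, where the subspace $V$ has a basis of integer vectors. The $\mathbb L$-combinations of this basis are dense in $V$. So the $\mathbb L$-points are dense in the relative interior of $P_T$, and hence in $P_T$. Every real solution lies in some such $P_T$. This proves both existence and equality of the suprema.

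Conversely, let $\mathbf x$ be an $\mathbb L$-solution. Let $\Lambda\subseteq\mathbb L$ be the group generated by $1$ and the entries of $\mathbf x$. It is finitely generated, so $\Lambda\cap\mathbb Q=\frac1m\mathbb Z$ for some $m\geq 1$. The quotient $\Lambda/(\Lambda\cap\mathbb Q)$ is finitely generated and torsion-free, hence free. Therefore some homomorphism $\varphi:\Lambda\to\frac1m\mathbb Z$ is the identity on $\frac1m\mathbb Z$.

The vector $\mathbf x$ satisfies $\mathcal E$, whose coefficients and targets are integers. So $\varphi\circ\mathbf x$ satisfies $\mathcal E$ too. By Lemma 15, $g$ divides $m$, and thus $1/g\in\frac1m\mathbb Z\subseteq\mathbb L$.

(2) For dense $\mathbb L$, sufficiency follows from (1), and necessity from the equation $mx=1$. If $\mathbb L$ is not dense, then $\mathbb L=\frac1m\mathbb Z$ for some $m$. The system $(m\mathbf A,\mathbf t)$ has an $\mathbb L$-solution exactly when $(\mathbf A,\mathbf t)$ has an integer solution, which is undecidable. ∎

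## 6 Upper bounds on the gap

In this section we prove Theorem 9. By (1) and the choice of $N_0$ above, there is a constant $K$ such that
$$\mathrm{gap}(N)\le KN\qquad\text{for all multiples $N\ge N_0$ of $g$.}\tag{2}$$

### 6.1 The general case

Let $s_j$ be the value of $\mathbf s$ on the $j$-th orbit of $C$. Let $v(n)$ be the maximum of
$$\sum_j s_j\cdot n(n-1)\cdots(n-\ell_j+1)\cdot\xi_j$$
subject to $Q(n)$. By Lemma 6, for large $n$ this is the maximum of the objective on $P_T$ with $|T|=n$. Hence $v(n)\to\mathrm{lp}$.

Order the field $\mathbb Q(n)$ of rational functions by their eventual signs, and solve this finite program over $\mathbb Q(n)$ by the simplex method with Bland's rule. The run consists of finitely many arithmetic operations and sign tests. It is therefore also a valid run for every sufficiently large integer $n$. We obtain rational functions $\xi_j(n)$ that form an optimal solution for all large $n$. In particular $v$ is eventually a rational function. Since its limit is finite, $\mathrm{lp}-v(n)=O(1/n)$.

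Choose $q\in\mathbb Z[n]$ with positive leading coefficient such that all $q\xi_j$ belong to $\mathbb Z[n]$. Let $e$ be its degree. Multiplying the optimal solution by $q(n)$ shows that, for large $n$,
$$q(n)\in\mathcal D,\qquad \mathrm{gap}(q(n))=O(q(n)/n).$$
Given a large $N\in\mathcal D$, put $n=\lfloor N^{1/(e+1)}\rfloor$ and write $N=kq(n)+N'$ with $k\ge0$ and $N_0\le N'<N_0+q(n)$. Then $g$ divides $N'$. By (1) and (2),
$$\mathrm{gap}(N)\le k\cdot\mathrm{gap}(q(n))+KN'=O(N/n)+O(n^e)=O\big(N^{e/(e+1)}\big).$$
This proves part 1, with $\varepsilon=1/(e+1)$.

### 6.2 Attained supremum

If $\mathrm{lp}$ is attained, it is attained at a rational point of some $P_T$. So $\mathrm{gap}(M)=0$ for some $M\in\mathcal D$. By (1), $\mathrm{gap}(N+M)\le\mathrm{gap}(N)$. Since $M\cdot\mathrm{lp}$ is an integer, all gaps lie in $\frac1M\mathbb N$. The gap therefore stabilises on each residue class modulo $M$ that meets $\mathcal D$. This proves part 2.

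### 6.3 Atom dimension 1

Here a vector $\mathbf x$ consists of a finite tuple $u$ of scalars and a finite tuple $x_\alpha$ for each atom $\alpha$. Put $\sigma(\mathbf x)=(u,\sum_\alpha x_\alpha)$. The objective is a linear function of $\sigma(\mathbf x)$. The rows of an orbit $O$ read
$$a_O\cdot x_\alpha+\mu_O(\sigma(\mathbf x))\ge t_O ,$$
where $\mu_O(\sigma(\mathbf x))\ge t_O$ is the limit row of $(O,\emptyset)$. If $O$ is a singleton, then $a_O=0$.

Let $R$ be the rational polyhedron of pairs $(u,v)$ that satisfy $\mu_O(u,v)\ge t_O$ for all $O$, and $a_O\cdot v\ge0$ whenever $(O,\emptyset)$ is tight. It contains $\sigma(\mathbf x)$ for every solution $\mathbf x$, because tightness forces $a_O\cdot x_\alpha\ge0$ for all $\alpha$. So $R$ has a rational point $(u,v)$ of objective value at least $\mathrm{lp}$. Choose an integer $M\ge1$ such that $M(u,v)$ is integral.

By the proof of Lemma 14, some rational solution is strict on the limit rows of all non-tight pairs $(O,\emptyset)$. Scaling it gives an integer solution $\mathbf w$ of some $M'$-th dilate such that, for all these pairs,
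$$\mu_O(\sigma(\mathbf w))-M't_O\ge M|a_O\cdot v| .\tag{3}$$

Add $kMu$ to the scalars of $\mathbf w$, and place $Mv$ on each of $k$ fresh atoms. Consider the result in the $(M'+kM)$-th dilate. The slack of each row of $O$ changes by $kM(\mu_O(u,v)-t_O)\ge0$. At the $k$ fresh atoms it also changes by $Ma_O\cdot v$. This second change is nonnegative if $(O,\emptyset)$ is tight, and is covered by (3) otherwise. The result is thus a solution, and
$$\mathrm{gap}(M'+kM)\le M'\cdot\mathrm{lp}-\mathbf s\cdot\mathbf w\qquad(k\in\mathbb N).$$
Every large $N\in\mathcal D$ equals $M'+kM+N'$ with $N_0\le N'<N_0+M$, and $g$ divides $N'$. Now (1) and (2) prove part 3. ∎

## 7 Unbounded gaps

In this section we prove Theorem 10.

### 7.1 Schemes

A *scheme* is a system with target zero, in which all unknowns are constrained to be nonnegative. It has two distinguished scalar unknowns, the *cost* $y$ and the *yield* $m$. Let $f(y)$ be the supremum of the yields of its integer solutions of cost at most $y$. The program of a scheme minimises $y$ under the additional constraint $m\ge1$.

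**Lemma 16.** *If $f(y)/y$ is unbounded, the program of the scheme has $\mathrm{lp}=0$, and $\mathrm{gap}(N)=\min\{y\in\mathbb N: f(y)\ge N\}$ for all $N\ge1$.*

*Proof.* Dividing integer solutions of the scheme by their yields gives real solutions of arbitrarily small cost. The $N$-th dilate is the scheme together with $m\ge N$. ∎

A scheme cannot bound an unknown by $1$, which is how [10] enforces exact computations. It can, however, express the following two conditions on nonnegative integers.

- **$v\lhd z$**, meaning that $v>0$ implies $z>0$. Introduce new unknowns $c_\gamma$ for $\gamma\in\mathbb A$, and require $v=\sum_\gamma c_\gamma$ and $c_\gamma\le z$. This is the encoding of counters in [10, Section 9]. Applied to a family of unknowns, it adds one atom to the index.
- **$v\le y\cdot z$**, for scalars $v,y,z$. Introduce new unknowns $u_\alpha,z_\alpha$, and require $v\le\sum_\alpha u_\alpha$, $u_\alpha\le y$, $u_\alpha\lhd z_\alpha$ and $\sum_\alpha z_\alpha\le z$.

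In both cases the new unknowns can be given integer values, almost all zero, exactly when the condition holds.

### 7.2 Rational exponents

Take unknowns $r_a$ for $a\in\mathbb A^{(q)}$ and $z_b$ for $b\in\mathbb A^{(p)}$, and require
$$r_a\le z_b\ \text{ whenever $b$ is a subsequence of $a$},\qquad \sum_b z_b\le y,\qquad m\le\sum_a r_a .$$
Assigning $1$ to all tuples over $\lfloor y^{1/p}\rfloor$ atoms gives $f(y)=\Omega(y^{q/p})$.

For the upper bound we use Shearer's inequality [3]: if all projections of a finite set of $q$-tuples to $p$ coordinates have size at most $L$, then the set has size at most $L^{q/p}$. For each $k\ge1$ this applies to $\{a:r_a\ge k\}$ with $L=y/k$. Hence
$$f(y)\le\sum_{k\ge1}(y/k)^{q/p}=O(y^{q/p}).$$
By Lemma 16 the gap is $\Theta(N^{p/q})$, which proves part 1.

### 7.3 The inverse Ackermann hierarchy

Fix $j\ge1$ and an atom $\iota$. The scheme consists of $j$ flow networks whose nodes are atoms. Each network has to break its supply into single units, within a budget on its total load. A node that splits its load into $k$ pieces in network $i$ creates a supply of at least $k$ in network $i-1$. In network $1$, a node may produce at most $y$ pieces.

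In network $i\in[j]$, the atom $\alpha$ has *supply* $d^i_\alpha$ and *load* $w^i_\alpha$. It sends $e^i_{\alpha\beta}$ to each $\beta\ne\alpha$, and releases $o^i_\alpha$ single units. For all $i\in[j]$ and all distinct $\alpha,\beta$ we require
$$d^i_\alpha+\sum_\beta e^i_{\beta\alpha}\;=\;w^i_\alpha\;=\;o^i_\alpha+\sum_\beta e^i_{\alpha\beta},\tag{4}$$
$$e^i_{\alpha\beta}\lhd z^i_{\alpha\beta},\qquad o^i_\alpha+\sum_\beta z^i_{\alpha\beta}\le d^{i-1}_\alpha,\qquad d^0_\alpha\le y,\tag{5}$$
$$\sum_\alpha w^i_\alpha\le W,\qquad W\le y\cdot m,\qquad d^j_\iota=m .\tag{6}$$
This scheme has atom dimension 3. Let $f_j$ be its yield function, and fix an integer $y\ge2$.

**Lemma 17.** *We have $f_1(y)\ge y^y$, and $f_j(y)\ge F_j(y)$ for all $j$.*

*Proof.* For $D\ge1$ put $K_0(D)=y$. For $i\ge1$ put $K_i(D)=k_D$, where
$$k_0=1,\qquad k_{r+1}=k_r\cdot K_{i-1}(k_r).$$
We claim that for every atom $\alpha$, constraints (4) and (5) for networks $1,\dots,i$ have an integer solution such that:

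- $d^i$ equals $K_i(D)$ at $\alpha$ and is zero elsewhere;
- each network has total load at most $D\cdot K_i(D)$.

For $i=0$ this is immediate. For $i\ge1$, let network $i$ be a tree with levels $D,\dots,1$ and root $\alpha$. A node at level $r+1$ has load $k_{r+1}$ and splits it into $K_{i-1}(k_r)$ pieces of size $k_r$. The pieces go to its children if $r\ge1$, and are released if $r=0$. Every level has total load $k_D$.

For each node $\beta$ at level $r+1$, take the solution given by induction for $i-1$, parameter $k_r$ and atom $\beta$. Choose all its other atoms fresh. It provides the value $d^{i-1}_\beta=K_{i-1}(k_r)$ required by (5). Its load in each lower network is at most $k_rK_{i-1}(k_r)=w^i_\beta$. These solutions use disjoint sets of atoms, and the sum of all $w^i_\beta$ is $Dk_D$. This proves the claim.

Taking $i=j$, $D=y$ and $\alpha=\iota$, we satisfy (6) with $m=K_j(y)$ and $W=ym$. Finally, $K_1(D)=y^D\ge F_1(D)$. If $K_{i-1}\ge F_{i-1}$, then $k_{r+1}\ge F_{i-1}(k_r)$, and so $K_i\ge F_i$. ∎

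An arbitrary solution need not consist of trees, since flows may merge and run in cycles. The next lemma shows that this does not help much. For $D\ge1$ put $H_0(D)=y$. For $i\ge1$ put $H_i(D)=\theta_{2D}$, where
$$\theta_0=1,\qquad\theta_{r+1}=4D\theta_r\cdot H_{i-1}(4D\theta_r).\tag{7}$$

**Lemma 18.** *In every integer solution of cost at most $y$, for all $0\le i\le j$ and $D\ge1$,*
$$\sum_{\alpha\,:\ d^i_\alpha>H_i(D)}d^i_\alpha\ \le\ \frac WD .$$
*In consequence, $f_j(y)\le H_j(2y)$.*

*Proof.* We use induction on $i$. For $i=0$ the sum is empty. Let $i\ge1$, and suppose that the sum exceeds $W/D$. With the increasing thresholds (7), put
$$U_r=\{\alpha: w^i_\alpha>\theta_r\}.$$
We show that for every $r<2D$, the set $U_r\setminus U_{r+1}$ has total load greater than $W/(2D)$ in network $i$. These $2D$ sets are disjoint, so this contradicts (6).

Fix $r<2D$ and put $D'=4D\theta_r$. The set $U_r$ contains every $\alpha$ with $d^i_\alpha>H_i(D)$. Summing (4) over $U_r$, we see that more than $W/D$ units leave $U_r$, either by being released or along an edge to some $\beta\notin U_r$. Such an edge carries at most $w^i_\beta\le\theta_r$. By (5), the amount leaving $U_r$ at the node $\alpha$ is therefore at most $\theta_r d^{i-1}_\alpha$. It is also at most $w^i_\alpha$.

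Every $\alpha\in U_{r+1}$ satisfies
$$d^{i-1}_\alpha>H_{i-1}(D')\qquad\text{or}\qquad d^{i-1}_\alpha\le H_{i-1}(D')=\frac{\theta_{r+1}}{D'}<\frac{w^i_\alpha}{D'} .$$
The values $d^{i-1}_\alpha$ of the first kind sum to at most $W/D'$ by induction. Those of the second kind sum to at most $W/D'$ by (6). So at most $2\theta_rW/D'=W/(2D)$ units leave $U_r$ at nodes of $U_{r+1}$. More than $W/(2D)$ units must leave at nodes of $U_r\setminus U_{r+1}$, whose total load is at least this amount. This completes the induction.

If $m>H_j(2y)$, then the case $i=j$, $D=2y$ gives $0<m\le W/(2y)\le m/2$, which is impossible. ∎

It remains to estimate $H_j$. We have $H_1(D)=(4Dy)^{2D}$, so
$$y^y\le f_1(y)\le(8y^2)^{4y}.$$
By Lemma 16, the gap for $j=1$ is $\Theta(\log N/\log\log N)$.

**Lemma 19.** *For every $i\ge2$ there is a constant $C$, independent of $D$ and $y$, such that $H_i(D)\le F_i(C(D+y))$.*

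*Proof.* Each $F_i$ is increasing and satisfies $F_i(x)\ge2^x\ge2x$. Suppose that, for some constant $c$,
$$H_{i-1}(D)\le F_{i-1}^{\circ c}(D+y)\qquad\text{for all }D\text{ and }y.\tag{8}$$
This holds for $i=2$ by the formula for $H_1$. If $x\ge\max(\theta_r,D+y)$, then (7) and (8) give
$$\theta_{r+1}\le4x^2\,F_{i-1}^{\circ c}(4x^2+x)\le F_{i-1}^{\circ c'}(x)$$
for a constant $c'$. Iterating, and using $D+y\le F_{i-1}^{\circ(D+y)}(1)$, we get
$$H_i(D)\le F_{i-1}^{\circ 2c'D}(D+y)\le F_i(2c'D+D+y).$$
This is the required bound, with $C=2c'+1$. Since $F_i(Cx)\le F_i^{\circ(C+1)}(x)$, it also gives (8) for the next value of $i$. ∎

For $j\ge2$, Lemmas 17–19 give $F_j(y)\le f_j(y)\le F_j(3Cy)$. By Lemma 16 the gap is $\Theta(\lambda_j(N))$. Theorem 10 is proved. ∎

## 8 Undecidability of the gap exponent

In this section we prove Theorem 11.

### Entropy

The *entropy function* of finitely-valued random variables $X_1,\dots,X_n$ maps $I\subseteq[n]$ to the joint entropy of $(X_i)_{i\in I}$, in bits. Limits of entropy functions are called *almost entropic*. They form a closed convex cone, which contains the functions $I\mapsto\sum_{i\in I}c_i$ with all $c_i\ge0$ (see [14]). We use two further results.

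- It is undecidable, given $n$ and $h_0:2^{[n]}\to\mathbb Z$, whether $h_0$ is almost entropic (Yashfe [16, Theorem 1]).
- If $h$ is almost entropic, then so is
$$h^{\mathrm{ti}}(I)=h(I)-\sum_{i\in I}\big(h([n])-h([n]\setminus\{i\})\big)$$
(Matúš and Csirmaz [14, Theorem 1]).

Let $h_0$ be given, with $n\ge1$. We may assume that $h_0$ is monotone and $h_0(\emptyset)=0$, since otherwise it is not almost entropic. Put
$$h(I)=h_0(I)+|I|,\qquad k=h([n]).$$
Then $h$ is almost entropic if and only if $h_0$ is. One direction follows from the cone property. For the other, note that $h^{\mathrm{ti}}=h_0^{\mathrm{ti}}$, and that $h_0-h_0^{\mathrm{ti}}$ has the form $I\mapsto\sum_{i\in I}c_i$ with $c_i\ge0$.

The shift makes $h$ strictly monotone. We need this because a scheme can express the bound $y^c$ for $c\ge1$, but not the bound $y^0=1$.

### The scheme

Call a finite set $R\subseteq\mathbb A^n$ *$y$-bounded* if:

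- for every $I\ne\emptyset$, its projection to $I$ has at most $y^{h(I)}$ elements;
- for every $I\ne[n]$, each fibre of its projection to $I$ has at most $y^{k-h(I)}$ elements.

Let $\rho(y)$ be the largest size of such a set. Then $y\le\rho(y)\le y^k$, where the lower bound is witnessed by $y$ constant tuples.

The scheme has scalars $y_1,\dots,y_k$, with $y_1=y$ and $y_{c+1}\le y\cdot y_c$. It has unknowns $r_a,u_a$ for $a\in\mathbb A^n$ and $z^I_b$ for $b\in\mathbb A^I$, subject to
$$r_a\le z^I_{a|_I},\qquad\sum_bz^I_b\le y_{h(I)}\qquad(I\ne\emptyset),$$
$$\sum_{a\,:\ a|_I=b}r_a\le y_{k-h(I)}\qquad(I\ne[n],\ b\in\mathbb A^I),$$
$$u_a\le y,\qquad u_a\lhd r_a,\qquad m\le\sum_au_a .$$
In an integer solution, the set $\{a:r_a>0\}$ is $y$-bounded. Conversely, every $y$-bounded set $R$ gives a solution with $r=\mathbf 1_R$ and $u=y\mathbf 1_R$. Hence $f(y)=y\rho(y)$, and Lemma 16 applies.

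**Lemma 20.** *We have $\eta\le1/(k+1)$ if and only if $h$ is almost entropic.*

*Proof.* Suppose that $\eta\le1/(k+1)$. The numbers $y=\mathrm{gap}(N)$ tend to infinity and satisfy $y\rho(y)\ge N\ge y^{k+1-o(1)}$. For these $y$, choose a uniformly random element of a largest $y$-bounded set. Let $h_y$ be the entropy function of its coordinates, divided by $\log_2y$. Then $h_y$ is almost entropic, and
$$h_y([n])\to k,\qquad h_y(I)\le h(I),\qquad h_y([n])-h_y(I)\le k-h(I).$$
Hence $h_y\to h$, and $h$ is almost entropic.

Conversely, suppose that $h$ is almost entropic, and let $0<\delta<1$. Choose random variables with rational joint probabilities whose entropy function $h'$ is within $\delta$ of $h$. Let $\ell$ be a multiple of the common denominator of the probabilities. Let $R$ consist of all sequences of $\ell$ outcomes having exactly this empirical distribution. We view each such sequence as an $n$-tuple of words, and name the words by distinct atoms.

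By the standard estimates for types [5, Chapter 2], $|R|\ge2^{\ell h'([n])-O(\log\ell)}$. Moreover, the projection of $R$ to $I$ has at most $2^{\ell h'(I)}$ elements, and its fibres have at most $2^{\ell(h'([n])-h'(I))}$ elements.

Since $c+2\delta\le c(1+2\delta)$ for $c\ge1$, the set $R$ is $y$-bounded whenever $\ell(1+2\delta)\le\log_2y$. Taking the largest admissible $\ell$ gives
$$\liminf_{y\to\infty}\frac{\log\rho(y)}{\log y}\ \ge\ \frac{k-\delta}{1+2\delta}.$$
As $\delta$ was arbitrary, $f(y)=y^{k+1-o(1)}$, and so $\eta=1/(k+1)$. ∎

The program is computable from $h_0$, so Theorem 11 follows from Yashfe's theorem. ∎

## 9 Conclusions

Scaling makes integer solvability of orbit-finite systems decidable, and makes the integer optimum computable up to an error $O(N^{1-\varepsilon})$. Undecidability reappears in this error, both in its exact value and in its exponent. We have not classified all growth rates of the error, and the following questions remain open.

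**Question 1.** Is it decidable whether the gap is bounded? All programs used for Theorem 11 have a positive exponent, so that theorem does not answer this.

**Question 2.** Can a single program have an unbounded gap that is $o(\lambda_j(N))$ for every $j$?

**Question 3.** Is the gap exponent always rational? Does Theorem 11 hold in a fixed atom dimension?

**Question 4.** How large must the threshold $N_0$ of Theorem 7 be? Our procedure finds one by search and gives no explicit bound.

## References

[1] A. Abdi, G. Cornuéjols, B. Guenin, L. Tunçel. Dyadic linear programming and extensions. arXiv:2309.04601, 2023.

[2] M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? PODS 2017. arXiv:1612.02503.

[3] F. R. K. Chung, R. L. Graham, P. Frankl, J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* 43, 1986.

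[4] W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Math. Programming* 34, 1986.

[5] I. Csiszár, J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. 2nd edition, Cambridge University Press, 2011.

[6] D. Dolev, C. Dwork, N. Pippenger, A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. STOC 1983.

[7] M. Bojańczyk. *Slightly Infinite Sets*. Book draft, 2019.

[8] A. M. Pitts. *Nominal Sets: Names and Symmetry in Computer Science*. Cambridge University Press, 2013.

[9] A. Ghosh, P. Hofman, S. Lasota. Solvability of orbit-finite systems of linear equations. LICS 2022. arXiv:2201.09060.

[10] A. Ghosh, P. Hofman, S. Lasota. Orbit-finite linear programming. LICS 2023. Section numbers refer to the extended version, arXiv:2302.00802.

[11] T. Gogacz, S. Toruńczyk. Entropy bounds for conjunctive queries with functional dependencies. ICDT 2017.

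[12] R. E. Gomory. On the relation between integer and noninteger solutions to linear programs. *Proc. Natl. Acad. Sci. USA* 53, 1965.

[13] R. G. Jeroslow. Asymptotic linear programming. *Operations Research* 21, 1973.

[14] F. Matúš, L. Csirmaz. Entropy region and convolution. *IEEE Trans. Inform. Theory* 62, 2016. arXiv:1310.5957.

[15] R. M. Wilson. The necessary conditions for $t$-designs are sufficient for something. *Utilitas Math.* 4, 1973.

[16] G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302, 2025.

## Appendix A Missing proofs

### A.1 Proof of Lemma 5

We use the construction of [10, Appendix A.4], but transfer solutions without dividing. Let $S$ support the program. Every $S$-orbit is the image of some $(\mathbb A\setminus S)^{(k)}$ under an $S$-supported map, with $k$ at most its atom dimension [10, Section 2]; see [7, 8] for background. Taking disjoint unions gives $S$-supported surjections $\pi_B:B'\to B$ and $\pi_C:C'\to C$. Put
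$$\mathbf A'=\mathbf A\circ(\pi_B\times\pi_C),\qquad\mathbf t'=\mathbf t\circ\pi_B,\qquad\mathbf s'=\mathbf s\circ\pi_C .$$
Map a finitary vector $\mathbf x'$ on $C'$ to the vector $\mathbf x(c)=\sum_{\pi_C(c')=c}\mathbf x'(c')$. Then $\mathbf A'\mathbf x'=(\mathbf A\mathbf x)\circ\pi_B$ and $\mathbf s'\cdot\mathbf x'=\mathbf s\cdot\mathbf x$.

This map sends finitary $\mathbb L$-vectors *onto* finitary $\mathbb L$-vectors, since each non-zero entry of $\mathbf x$ can be placed on a single preimage of its index. So the objective values agree in every dilate. Renaming $\mathbb A\setminus S$ to $\mathbb A$ makes the new program normal. The construction, and hence its cost, is the same as in [10]. ∎

### A.2 Finitely supported solutions

The paper [10] also considers solutions that are merely finitely supported, requiring each inner product to have finitely many non-zero terms. Theorems 7, 8 and 9(1, 2) hold for this variant too; we make no claim about running time.

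Let $\mathbf M$ be the matrix $\mathbf A$ with $\mathbf s$ appended as a row. By [9, Claim 20], quoted in [10, Appendix A.1], one can compute an orbit-finite integer matrix $\widetilde{\mathbf M}$ with the following property. The well-defined products $\mathbf M\mathbf x$, for finitely supported integer $\mathbf x$, are exactly the products $\widetilde{\mathbf M}\mathbf x'$ for finitary integer $\mathbf x'$.

The same matrix works for every subgroup $\mathbb L\subseteq\mathbb R$. Indeed, a finitely supported $\mathbb L$-vector takes finitely many values, and these generate a free abelian group. Expanding in a basis of that group writes the vector as an $\mathbb L$-combination of finitely supported integer vectors that vanish wherever it does. On both sides, therefore, the products with $\mathbb L$-vectors are exactly the $\mathbb L$-combinations of the products with integer vectors. This reduces the variant to finitary solutions, for all dilates at once.

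Theorems 10 and 11 carry over as well. As in [10], add a row stating that the sum of all unknowns is nonnegative. That row is well-defined only on finitary vectors.
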